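# The variance of the Cox–Lewis estimator, by inserting two customers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns estimation of the service time distribution $G$ of a stationary $M/G/\infty$ queue, with known arrival rate, from unmatched arrival and departure epochs. We give a short self-contained proof of Goldenshluger's theorem on the mean and exact variance of the Cox–Lewis estimator of $G(I)$. The proof inserts two customers into the queue and multiplies out two sums of three terms. It covers every $G$ and every bounded Borel set $I$, and yields Goldenshluger's closed form when $I$ is an interval no longer than the observation window. For positive service times, the same device gives his variance bound for superposed data, with smaller constants.

*Keywords:* Cox–Lewis estimator; $M/G/\infty$ queue; Mecke formula; nonparametric estimation; Poisson point process

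## 1. Introduction

### Background and motivation

In the $M/G/\infty$ queue, customers arrive in a Poisson stream of rate $\lambda$ and stay for independent times with distribution $G$. Suppose that arrivals and departures are recorded, but not which departure belongs to which arrival. Brown [1] showed that $G$ can still be estimated consistently.

Another estimator counts all arrival–departure pairs whose lag falls in a set $I$ and subtracts the expected number of accidental pairs. It appears in Mori [10], who credits it to Cox and Lewis [2]. The main result of Goldenshluger [3], Theorem 1, is that this estimator is unbiased and has an explicit variance for every $G$.

The proof in [3] finds the Laplace functional of the arrival–departure process and differentiates it to obtain mixed moment measures of orders two, three and four. It then splits a quadruple sum according to the coincidences among its indices and evaluates the resulting multiple integrals. We show that none of these steps is needed.

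### Main results

(a) We prove Theorem 1 of [3] and its $M/G/\infty$ specialization, Theorem 2 of [3]. The pair count is treated as a single sum over arrivals, in which each arrival scores the number of departures at a lag in $I$. Its variance then involves only two customers at a time, and the terms of the formula are read off a $3\times3$ multiplication table.

(b) The formula we obtain holds for any bounded Borel set $I$ and any window length $T$. For an interval with $|I|\le T$ it is the closed form in [3]. This length restriction is not stated in Theorem 1 of [3], but it cannot be dropped from that closed form; see Remark 1.

(c) When $G(0)=0$, the same device proves Theorem 3 of [3], on data in which arrivals cannot be told from departures. The constants are smaller, and the term of order $T^{-2}$ is not needed.

### Further related literature

The insertion formula we use is due to Slivnyak [13] and Mecke [8]; see [7], Chapter 4. We include its short proof. Applying it separately to the diagonal and off-diagonal parts of a squared sum is a standard technique of stochastic geometry, used for example in [11]. Our contribution is the resulting proof of the theorems of [3], not the technique.

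The closest general result is the variance formula for Poisson $U$-statistics, which Reitzner and Schulte [12], Lemma 3.5, derive from the Wiener–Itô chaos expansion; see also [7], Chapter 12. The pair count is a sum of such statistics of orders one and two, so that theory offers another route to (a). It requires the orthogonal decomposition, followed by the conversion of kernel norms into integrals over the lag. The proof of (a) given here requires neither.

Lang and Marcon [6] compute the exact variance of Ripley's pair count for a single Poisson process. Identifiability of random translations is studied in [9, 10], and related estimation problems in [4, 5]. We know of no published proof of Theorem 1 of [3] other than the original.

### Organization of the paper

Section 2 fixes the model and Section 3 states the insertion formula. Section 4 contains the theorems, and Section 5 some closing comments. The proofs are in the appendices. The main theorem is proved in B.1, which relies only on Appendix A.

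## 2. Problem formulation

Let $(\tau_j)_{j\in\mathbb Z}$ be a Poisson process on $\mathbb R$ with known rate $\lambda>0$. Let $(\sigma_j)_{j\in\mathbb Z}$ be independent random variables with law $G$, independent of the arrivals. Here $G$ is any distribution on $\mathbb R$. Put $t_j=\tau_j+\sigma_j$, and call $z_j=(\tau_j,t_j)$ a *customer*. With $\varepsilon_x$ the unit mass at $x$, define

$$
\Pi=\sum_j\varepsilon_{z_j},\qquad M=\sum_j\varepsilon_{\tau_j},\qquad N=\sum_j\varepsilon_{t_j},\qquad S=M+N .
$$

The observer sees either the pair $(M,N)$ or the superposition $S$ on a bounded window, but never $\Pi$.

We write $G(A)$ for the mass of a set $A$, $G(x)$ for the distribution function, and $|A|$ for Lebesgue measure. Let $\mu$ be the measure on $\mathbb R^2$ given by

$$
\int f\,\mathrm d\mu=\lambda\int \mathrm E f(\tau,\tau+\sigma)\,\mathrm d\tau,\qquad \sigma\sim G .
$$

By Tonelli's theorem, both marginals of $\mu$ are $\lambda$ times Lebesgue measure.

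## 3. Preliminaries

A sum over the customers present can be replaced by an integral over customers inserted into the system.

**Proposition 1** (Slivnyak–Mecke). *For nonnegative measurable $f$,*

$$
\mathrm E\sum_j f(z_j;\Pi)=\int \mathrm E f(z;\Pi+\varepsilon_z)\,\mu(\mathrm dz),
\tag{3.1}
$$

$$
\mathrm E\sum_{j\ne k} f(z_j,z_k;\Pi)=\iint \mathrm E f(z,z';\Pi+\varepsilon_z+\varepsilon_{z'})\,\mu(\mathrm dz)\,\mu(\mathrm dz').
\tag{3.2}
$$

Write $\Pi(f)=\sum_jf(z_j)$. Applying the proposition to functions that do not depend on $\Pi$ gives, for $f_1,f_2\ge0$,

$$
\mathrm E\,\Pi(f_1)=\int f_1\,\mathrm d\mu,\qquad
\mathrm E\,\Pi(f_1)\Pi(f_2)=\int f_1\,\mathrm d\mu\int f_2\,\mathrm d\mu+\int f_1f_2\,\mathrm d\mu .
\tag{3.3}
$$

In particular, we recover the familiar moments of the departure counts:

$$
\mathrm E N(A)=\lambda|A|,\qquad \mathrm E N(A)N(B)=\lambda^2|A||B|+\lambda|A\cap B| .
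\tag{3.4}
$$

## 4. Estimation of service time distribution

### 4.1. Arrival–departure data

Let $W$ be an interval of length $T\in(0,\infty)$, and let $I$ be a bounded Borel set. The *Cox–Lewis estimator* of $G(I)$ is

$$
\hat\theta_I=\frac{U}{\lambda T}-\lambda|I|,\qquad
U=\sum_{j,k}\mathbf 1_W(\tau_j)\mathbf 1_I(t_k-\tau_j)=\sum_{j:\,\tau_j\in W}N(I+\tau_j).
\tag{4.1}
$$

It uses the arrivals in $W$ and the departures in $W+I$. For $u\in\mathbb R$ put

$$
\begin{aligned}
c(u)={}&\lambda|I\cap(I+u)|+\lambda|I|\big[G(I+u)+G(I-u)\big]+G(I+u)G(I-u)\\
&+G\big(I\cap(I+u)\big)+G\big(I\cap(I-u)\big).
\end{aligned}
$$

**Theorem 1.** *For every $G$ and every bounded Borel set $I$, we have $\mathrm E\hat\theta_I=G(I)$ and*

$$
\operatorname{var}\{\hat\theta_I\}=\frac1T\bigg\{\lambda|I|^2+|I|+2|I|G(I)+\frac{G(I)}\lambda+\int_{-T}^Tc(u)\Big(1-\frac{|u|}T\Big)\mathrm du\bigg\}.
\tag{4.2}
$$

*If $I=(a,b]$ and $|I|\le T$, this reads*

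$$
\begin{aligned}
\operatorname{var}\{\hat\theta_I\}={}&\frac{2\lambda|I|}{T}\bigg\{|I|+\int_{-T}^{T}G(I+u)\Big(1-\frac{|u|}{T}\Big)\mathrm du-\frac{|I|^2}{6T}\bigg\}\\
&+\frac{|I|}{T}+\frac2T|I|G(I)+\frac1T\int_{-T}^{T}G(I+u)G(I-u)\Big(1-\frac{|u|}{T}\Big)\mathrm du\\
&+\frac2T\int_0^{|I|}\big[G(I)+G(b-u)-G(a+u)\big]\Big(1-\frac uT\Big)\mathrm du+\frac{G(I)}{\lambda T}.
\end{aligned}
\tag{4.3}
$$

**Remark 1.** Formula (4.3) is formula (4.3) of [3]. It cannot hold for all intervals: for fixed $\lambda$ and $T$ its right-hand side is $-\lambda|I|^3/(3T^2)+O(|I|^2)$, which is negative for large $|I|$. Formula (4.2) gives the variance in all cases. For $|I|>T$ it amounts to two changes in (4.3): replace $|I|-|I|^2/(6T)$ by $(|I|+T)/2-T^2/(6|I|)$, and stop the last integral at $T$.

For the queue itself, take $W=[0,T]$ and $\hat G(x_0)=\hat\theta_{[0,x_0]}$.

**Theorem 2.** *Let $G(0)=0$ and $0<x_0\le T$. Then $\mathrm E\hat G(x_0)=G(x_0)$, and $\operatorname{var}\{\hat G(x_0)\}$ is given by (4.3) with $a=0$ and $b=x_0$.*

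### 4.2. Superposed arrival–departure data

Now suppose that only $S$ is observed, on $[0,T+x_0]$. The estimator proposed in [3] is

$$
\tilde G(x_0)=\frac1{\lambda T}\iint\varphi(s,s')\,S(\mathrm ds)\,S(\mathrm ds')-4\lambda x_0,\qquad
\varphi(s,s')=\mathbf 1_{[0,T]}(s)\mathbf 1_{(0,x_0]}(s'-s).
$$

**Theorem 3.** *Let $G(0)=0$ and $x_0,T>0$. Then $\mathrm E\tilde G(x_0)=G(x_0)$, and*

$$
0<\operatorname{var}\{\tilde G(x_0)\}\le\frac1T\bigg\{64\lambda x_0^2+16x_0\big[1+G(x_0)\big]+\frac{G(x_0)}\lambda\bigg\}.
\tag{4.4}
$$

**Remark 2.** Theorem 3 of [3] states, for $x_0<T$, that the variance $v$ equals $R^{(1)}/T+R^{(2)}/T^2$, where

$$
0<R^{(1)}\le76\lambda x_0^2+36x_0+G(x_0)/\lambda,\qquad 0<R^{(2)}\le36\lambda x_0^3 .
$$

This follows from (4.4): take any sufficiently small $R^{(2)}>0$ and put $R^{(1)}=Tv-R^{(2)}/T$. An exact expression for $v$ is provided by (B.4) below.

## 5. Concluding remarks

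1. The saving in Theorem 1 comes from never expanding the inner sum over departures in (4.1). That sum is a Poisson count, and (3.4) is all we need to know about it. The only further dependence between two scores is that each of the two customers may be counted in either score. These possibilities are the four indicators in (B.2).

2. As in [3], the rate $\lambda$ is taken as known, and no moment or smoothness condition is placed on $G$. We do not revisit the simulations in [3] or its estimator of the expected service time.

## Appendix A: Proof for Section 3

We prove (3.1) and (3.2) together. Let $r\in\{1,2\}$ be the number of customers in the argument of $f$. By monotone convergence, we may assume that $f$ vanishes unless these customers arrive in a fixed bounded interval $J$.

The number $K$ of arrivals in $J$ is Poisson with mean $\kappa=\lambda|J|$. Given $K=n$, these customers, listed in random order, are independent with law $\nu=\kappa^{-1}\mu|_{J\times\mathbb R}$, and independent of the customers arriving outside $J$. So for $n\ge r$ the sum on the left has $n!/(n-r)!$ terms with a common conditional mean. That mean is the mean of $f$ when $r$ independent customers with law $\nu$ are inserted into $\Pi$ conditioned on $K=n-r$. Since

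$$
\frac{n!}{(n-r)!}\,\mathrm P(K=n)=\kappa^r\,\mathrm P(K=n-r),
$$

summing over $n\ge r$ gives the right-hand side. ∎

## Appendix B: Proofs for Section 4

### B.1. Proof of Theorem 1

Write $\ell=|I|$, $g=G(I)$ and $m=\lambda\ell+g$. Call $Y_j=N(I+\tau_j)$ the *score* of customer $j$, so that $U$ is the total score of the customers arriving in $W$. Let $\sigma,\sigma'$ have law $G$ and be independent of each other and of $\Pi$.

$1^0$. *One customer.* A customer inserted at time $\tau$, with service time $\sigma$, scores $N(I+\tau)+\mathbf 1_I(\sigma)$. By (3.1) and (3.4),

$$
\mathrm EU=\lambda Tm,\qquad
\mathrm E\sum_{j:\,\tau_j\in W}Y_j^2=\lambda T\big(\lambda^2\ell^2+\lambda\ell+2\lambda\ell g+g\big).
\tag{B.1}
$$

The first identity says that $\hat\theta_I$ is unbiased.

$2^0$. *Two customers.* Insert customers at times $\tau$ and $\tau'=\tau+u$, with service times $\sigma$ and $\sigma'$. They depart at $\tau+\sigma$ and $\tau'+\sigma'$, so their scores are

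$$
\begin{aligned}
Y&=N(I+\tau)+\mathbf 1_I(\sigma)+\mathbf 1_{I-u}(\sigma'),\\
Y'&=N(I+\tau')+\mathbf 1_{I+u}(\sigma)+\mathbf 1_I(\sigma').
\end{aligned}
\tag{B.2}
$$

By (3.4) and the independence of $N$, $\sigma$ and $\sigma'$, the nine products in $YY'$ have the following expectations:

$$
\begin{array}{c|ccc}
 & N(I+\tau') & \mathbf 1_{I+u}(\sigma) & \mathbf 1_I(\sigma')\\ \hline
N(I+\tau) & \underline{\lambda^2\ell^2}+\lambda|I\cap(I+u)| & \lambda\ell\,G(I+u) & \underline{\lambda\ell g}\\[3pt]
\mathbf 1_I(\sigma) & \underline{\lambda\ell g} & G\big(I\cap(I+u)\big) & \underline{g^2}\\[3pt]
\mathbf 1_{I-u}(\sigma') & \lambda\ell\,G(I-u) & G(I+u)G(I-u) & G\big(I\cap(I-u)\big)
\end{array}
$$

The underlined terms add up to $m^2$, and the others add up to $c(u)$. Hence, by (3.2),

$$
\begin{aligned}
\mathrm E\sum_{j\ne k:\ \tau_j,\tau_k\in W}Y_jY_k
&=\lambda^2\int_W\!\int_W\big[m^2+c(\tau'-\tau)\big]\,\mathrm d\tau\,\mathrm d\tau'\\
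&=(\mathrm EU)^2+\lambda^2\int_{-T}^T(T-|u|)\,c(u)\,\mathrm du .
\end{aligned}
\tag{B.3}
$$

Adding the second identity of (B.1) to (B.3) gives $\mathrm EU^2$. Subtracting $(\mathrm EU)^2$ and dividing by $\lambda^2T^2$ gives (4.2).

$3^0$. *Intervals.* Let $I=(a,b]$. For $0\le u\le\ell$ we have $I\cap(I+u)=(a+u,b]$ and $I\cap(I-u)=(a,b-u]$, and both sets are empty for $u>\ell$. Since $c$ is even, for $\ell\le T$ its five terms contribute to the integral in (4.2) as follows.

- The first gives $2\lambda\int_0^\ell(\ell-u)(1-u/T)\,\mathrm du=\lambda\ell^2-\lambda\ell^3/(3T)$.
- The second gives $2\lambda\ell\int_{-T}^TG(I+u)(1-|u|/T)\,\mathrm du$.
- The third appears unchanged in (4.3).
- The last two give $2\int_0^\ell\big[g+G(b-u)-G(a+u)\big](1-u/T)\,\mathrm du$.

This is (4.3). If $\ell>T$, the two integrals over $[0,\ell]$ stop at $T$, and the first contribution becomes $\lambda\ell T-\lambda T^2/3$. This is the modification stated in Remark 1. ∎

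### B.2. Proof of Theorem 2

By (B.1) with $I=\{0\}$, the number of pairs with $\tau_j\in W$ and $t_k=\tau_j$ has mean $\lambda TG(\{0\})=0$. Hence $\hat G(x_0)=\hat\theta_{(0,x_0]}$ almost surely, and Theorem 1 applies. ∎

### B.3. Proof of Theorem 3

$1^0$. For customers $z=(\tau,t)$ and $z'=(\tau',t')$ put

$$
h(z,z')=\varphi(\tau,\tau')+\varphi(\tau,t')+\varphi(t,\tau')+\varphi(t,t').
$$

Then $\tilde G(x_0)=V/(\lambda T)-4\lambda x_0$, where $V=\sum_{j,k}h(z_j,z_k)$. Since $G(0)=0$, we have $h(z,z)=\varphi(\tau,t)$ for $\mu$-almost every $z$. Using this and the marginals of $\mu$, we get

$$
\int h(z,z)\,\mu(\mathrm dz)=\lambda TG(x_0),\qquad \iint h\,\mathrm d\mu\,\mathrm d\mu=4\lambda^2Tx_0 .
$$

Define

$$
p(z)=h(z,z)+\int h(z,y)\,\mu(\mathrm dy),\qquad q(z)=\int h(y,z)\,\mu(\mathrm dy).
$$

$2^0$. Give customer $j$ the score $\sum_kh(z_j,z_k)$. An inserted customer $z$ scores $h(z,z)+\Pi(h(z,\cdot))$. By (3.3), this has mean $p(z)$ and second moment $p(z)^2+\int h(z,y)^2\mu(\mathrm dy)$. In particular, (3.1) gives

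$$
\mathrm EV=\int p\,\mathrm d\mu=\lambda TG(x_0)+4\lambda^2Tx_0,
$$

so $\tilde G(x_0)$ is unbiased.

If $z$ and $z'$ are both inserted, then by (3.3) the product of their scores has mean

$$
\big[p(z)+h(z,z')\big]\big[p(z')+h(z',z)\big]+\int h(z,y)h(z',y)\,\mu(\mathrm dy).
$$

The integral of this expression over $z$ and $z'$ is

$$
(\mathrm EV)^2+\int(2pq+q^2)\,\mathrm d\mu+\iint h(z,z')h(z',z)\,\mu(\mathrm dz)\,\mu(\mathrm dz').
$$

Adding the integrated second moment, we obtain from Proposition 1

$$
\operatorname{var}\{V\}=\int(p+q)^2\,\mathrm d\mu+\iint h(z,z')\big[h(z,z')+h(z',z)\big]\,\mu(\mathrm dz)\,\mu(\mathrm dz').
\tag{B.4}
$$

This is the order-two variance formula of [12], with the diagonal terms included. Its right-hand side is positive because $\int p\,\mathrm d\mu>0$.

$3^0$. Write $p(z)+q(z)=h(z,z)+\rho(z)$. The function $\rho$ is a sum of eight integrals of $\varphi$ in one of its variables against $\lambda\,\mathrm ds$, each at most $\lambda x_0$. Thus

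$$
0\le\rho\le8\lambda x_0,\qquad \int\rho\,\mathrm d\mu=2\iint h\,\mathrm d\mu\,\mathrm d\mu=8\lambda^2Tx_0 .
$$

Since $h(z,z)\in\{0,1\}$ almost everywhere, the first term of (B.4) is at most

$$
\lambda TG(x_0)(1+16\lambda x_0)+64\lambda^3Tx_0^2 .
$$

Finally, $\varphi(s,s')+\varphi(s',s)\le1$ gives $h(z,z')+h(z',z)\le4$, so the second term of (B.4) is at most $16\lambda^2Tx_0$. Dividing by $\lambda^2T^2$ gives (4.4). ∎

## References

[1] Brown, M. (1970). An $M/G/\infty$ estimation problem. *Ann. Math. Stat.* **41** 651–654.

[2] Cox, D.R. and Lewis, P.A.W. (1972). Multivariate point processes. In *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability, Vol. III* 401–448. Berkeley: Univ. California Press.

[3] Goldenshluger, A. (2018). The $M/G/\infty$ estimation problem revisited. *Bernoulli* **24** 2531–2568.

[4] Goldenshluger, A. and Koops, D.T. (2019). Nonparametric estimation of service time characteristics in infinite-server queues with nonstationary Poisson input. *Stoch. Syst.* **9** 183–207.

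[5] Hoffmann, M. and Trabs, M. (2021). Dispersal density estimation across scales. arXiv:2108.05279.

[6] Lang, G. and Marcon, E. (2010). Testing randomness of spatial point patterns with the Ripley statistic. arXiv:1006.1567.

[7] Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge: Cambridge Univ. Press.

[8] Mecke, J. (1967). Stationäre zufällige Maße auf lokalkompakten Abelschen Gruppen. *Z. Wahrsch. Verw. Gebiete* **9** 36–58.

[9] Milne, R.K. (1970). Identifiability for random translations of Poisson processes. *Z. Wahrsch. Verw. Gebiete* **15** 195–201.

[10] Mori, T. (1975). Ergodicity and identifiability for random translations of stationary point processes. *J. Appl. Probab.* **12** 734–743.

[11] Penrose, M.D. (2018). Leaves on the line and in the plane. arXiv:1806.03696.

[12] Reitzner, M. and Schulte, M. (2013). Central limit theorems for $U$-statistics of Poisson point processes. *Ann. Probab.* **41** 3879–3909.

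[13] Slivnyak, I.M. (1962). Some properties of stationary flows of homogeneous random events. *Theory Probab. Appl.* **7** 336–341.
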